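# A Sharp Threshold for A Posteriori Error Estimates of Lanczos Approximations to the Matrix Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian with spectrum in a known interval $[a,b]$, and put $\rho=\tau(b-a)$. Jia and Lv expanded the error of the $m$th Lanczos approximation to $e^{-\tau A}v$ in a series with free nodes, and proposed its first term as an error estimate. We determine how many further matrix-vector products are needed to estimate the error norm within a fixed factor. The setting is the worst case over $A$ and $v$, for deterministic algorithms in exact arithmetic. For $1\le m\le\rho$ and large $\rho$, the number is
$$
\frac1\pi\Big(\sqrt{m(\rho-m)}+(\rho-2m)\arccos\sqrt{m/\rho}\Big)+O(\rho^{1/3}\log^{2/3}\rho).
$$
The leading term is an affine image of the Vershik–Kerov–Logan–Shepp curve. If the budget falls short of it by a fixed fraction of $\rho$, every estimator is uncertain by an exponentially large factor, whose logarithm we find up to $O(\log\rho)$. Just above the curve, the truncated expansion with explicit nodes, independent of $A$ and $v$, gives the error vector to high relative accuracy. We also show that the constants in the one-term estimates cannot grow slowly with $\rho$, contrary to a conjecture of Jia and Lv.

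## 1 Introduction

The Lanczos method is a standard way to approximate $e^{-\tau A}v$ for a large Hermitian matrix $A$ and $\tau>0$; see the survey [1]. Suppose that $\operatorname{spec}(A)\subset[a,b]$, and let $\rho=\tau(b-a)$. A priori bounds show that the error is small compared with $e^{-\tau a}\|v\|$ after a number of steps of order $\sqrt\rho$ [8]. They do not say how large the error is for a given $A$ and $v$. That is the task of an a posteriori estimate.

Saad [17] expanded the error in a series and suggested its first term as an estimate. Jia and Lv [11] generalized the series by allowing arbitrary nodes $z_0,z_1,\dots$. They bounded the error by multiples of the generalized residual $\xi_1$ and of the first term $\xi_2$, with constants containing $e^\rho$. On the basis of experiments, they conjectured that slowly growing constants would do for semidefinite matrices. Their Remark 3.2 places the onset of rapid decay of the terms near the index $20e\|A\|$.

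Much of the other work concerns upper bounds for the error [2, 4, 5, 9, 10]. In particular, Jawecki, Auzinger and Koch [10] proved that Saad's first term is an upper bound in the Hermitian nonexpansive case. They also gave bounds that are asymptotically exact as $\tau\to0$, and Jawecki [9] related the accuracy of such bounds to the Ritz values. Two-sided bounds can be obtained by running further Lanczos steps and applying Gauss-type quadrature, as is done for linear systems [7] and Stieltjes functions [6]. To our knowledge, the number of further steps that a two-sided estimate for the exponential requires has not been determined.

In this paper we show that this number has a sharp threshold at
$$
\kappa_m(\rho)=\frac1\pi\int_0^\rho\frac{(x-m)_+}{\sqrt{x(\rho-x)}}\,dx. \tag{1.1}
$$
For $m\le\rho$, this is the leading term displayed in the abstract. It can also be written as
$$
\kappa_m(\rho)=\frac\rho4\big(\Omega(u)-u\big),\qquad u=\frac{2m}\rho-1,\qquad \Omega(u)=\frac2\pi\big(u\arcsin u+\sqrt{1-u^2}\big),
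$$
where $\Omega$ is the limit shape of random Young diagrams [12, 19]. At $m/\rho=0,\frac14,\frac12,\frac34,1$, the ratio $\kappa_m(\rho)/\rho$ is about $0.5,\ 0.304,\ 0.159,\ 0.054,\ 0$.

The lower bound applies to all deterministic algorithms that access $A$ through matrix-vector products. The upper bound is attained by the expansion of [11]. Thus that expansion, with suitable nodes, is optimal to leading order among all such estimators. The freedom to choose the nodes matters: for fixed $m$, Saad's original series can need more than seven times as many terms.

Two classical tools are used. One is potential theory with an external field [18], including the Mhaskar–Rakhmanov–Saff number and the Buyarov–Rakhmanov representation of equilibrium measures [3]. For $m=0$, the threshold $\rho/2$ is the familiar one for the Laguerre weight. The other is the resisting oracle of Nemirovsky [13]. We prove what we need of both.

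Section 2 recalls the expansion and formulates the problem. Section 3 constructs the polynomials on which the bounds rest. Section 4 contains the main theorems, Section 5 applies them to known estimates, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$, and $F[y_1,\dots,y_n]$ is a divided difference. We write $0^m$ for $m$ nodes at zero. Arithmetic is exact, and $\rho\ge1$.

## 2 The Lanczos approximation and the expansion of its error

### 2.1 The truncated expansion

Put $B=\tau(bI-A)$, so that $\operatorname{spec}(B)\subset[0,\rho]$ and $e^{-\tau A}=e^{-\tau b}e^B$. The approximation, its error and every term of the expansion scale by the same factor $e^{-\tau b}$, and a node $z$ becomes $\tau(b-z)$. We therefore work with $e^Bv$, and take $\|v\|=1$.

The Lanczos decomposition and the error are
$$
BV_m=V_mT_m+\eta_{m+1}v_{m+1}e_m^T,\qquad E_m=e^Bv-V_me^{T_m}e_1 .
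$$
If the process breaks down by step $m$, this is detected and the error is zero. We assume that it does not. Let $\theta=(\theta_1,\dots,\theta_m)\in[0,\rho]^m$ be the eigenvalues of $T_m$, and put
$$
c_m=\eta_2\cdots\eta_{m+1},\qquad g(x)=\exp[\theta,x],\qquad
\Phi(x)=m!\exp[0^m,x]=\sum_{j\ge0}\frac{m!\,x^j}{(m+j)!}.
$$

Given real nodes $Z=(z_0,\dots,z_{k-1})$, let $q_j(x)=\prod_{i<j}(x-z_i)$ and $\phi_j(x)=\exp[z_0,\dots,z_{j-1},x]$. The first $k$ terms of the expansion in [11, Theorem 3.1] are
$$
S_k=\eta_{m+1}\sum_{j=1}^k\big(e_m^T\phi_j(T_m)e_1\big)\,q_{j-1}(B)v_{m+1}.
$$
Computing $S_k$ takes $k-1$ products with $B$ after the $m$ Lanczos steps. In the present scaling, the two estimates of [11] are
$$
\xi_1=\eta_{m+1}|e_m^Te^{T_m}e_1|,\qquad \xi_2=\|S_1\|\ \text{ with } z_0=(T_m)_{11}.
$$

We use three standard facts [9, 17]:

- $V_me^{T_m}e_1=p(B)v$, where $p$ interpolates $\exp$ at $\theta$;
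- $\prod_j(B-\theta_jI)v=c_mv_{m+1}$;
- $\eta_{m+1}e_m^TF(T_m)e_1=c_mF[\theta]$ for entire $F$.

Since $\phi_j[\theta]=g[z_0,\dots,z_{j-1}]$, they give
$$
E_m=c_m\,g(B)v_{m+1},\qquad S_k=c_m\,p_Z(B)v_{m+1}, \tag{2.1}
$$
where $p_Z$ interpolates $g$ at $Z$. They also give $\xi_1=c_m\exp[\theta]$ and $\xi_2=c_mg(z_0)$. It is convenient to allow $m=0$ in (2.1), with $E_0=e^Bv$, $c_0=1$ and $g=\Phi=\exp$.

The next lemma will show that the worst Ritz values are $\theta=0^m$. It is closely related to the log-submodularity of exponential divided differences proved in [20].

**Lemma 2.1.** *For nonempty real tuples $Y$ and $Z$, the ratio $\exp[Y,Z]/\exp[Y]$ is nonincreasing in each entry of $Y$.*

*Proof.* Let $w_Y$ be the convolution of the functions $e^{y_jt}\mathbf 1_{t\ge0}$. The Hermite–Genocchi formula gives $\exp[Y]=w_Y(1)$. Hence
$$
\frac{\exp[Y,Z]}{\exp[Y]}=\int_0^1\frac{w_Y(t)}{w_Y(1)}\,w_Z(1-t)\,dt .
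$$
It suffices to show that $\partial_y\log w_Y(t)$ is nondecreasing in $t>0$ for each entry $y$ of $Y$. This is clear if $Y=(y)$.

Otherwise write $Y=(Y',y)$. Then $\partial_y\log w_Y(t)$ is the mean of the probability density in $s\ge0$ proportional to $w_{Y'}(t-s)e^{ys}$. The function $w_{Y'}$ is log-concave, being a convolution of log-concave functions [16]. For $t<t'$, the ratio $w_{Y'}(t-s)/w_{Y'}(t'-s)$ is therefore nonincreasing in $s\in[0,t')$. Reweighting a density by a nonincreasing function cannot increase its mean. ∎

**Corollary 2.1.** *Let $p$ interpolate $\Phi$ at the real nodes $Z$. Then*
$$
\|E_m-S_k\|\le\max_{0\le x\le\rho}\Big|1-\frac{p(x)}{\Phi(x)}\Big|\;\|E_m\|.
$$

*Proof.* By (2.1), $E_m-S_k=R(B)E_m$, where
$$
R(x)=q_k(x)\frac{\exp[\theta,x,Z]}{\exp[\theta,x]}. \tag{2.2}
$$
By Lemma 2.1, replacing $\theta$ by $0^m$ does not decrease $|R(x)|$. After this replacement, $R=1-p/\Phi$. ∎

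### 2.2 Error estimators

**Definition 2.1.** Let $m\ge1$ and $d\ge0$. An *$(m,d)$-estimator* is a deterministic algorithm that receives $\rho$ and $v$, forms at most $m+d$ products $Bu$ with adaptively chosen vectors $u$, and returns a number $\xi$. It has *spread* $\gamma$ if
$$
\xi\le\|E_m\|\le\gamma\xi
$$
for all unit vectors $v$ and all Hermitian $B$, of any order, with spectrum in $[0,\rho]$. Let $\Gamma(m,d,\rho)$ be the infimum of the possible spreads.

An estimator that runs the $m$ Lanczos steps has $d$ products left. Any two-sided bound $C_1\xi\le\|E_m\|\le C_2\xi$ gives spread $C_2/C_1$ after rescaling.

## 3 Polynomials that follow the function $g$

Call a function $h$ on $[0,\infty)$ *admissible* if it is locally Lipschitz and nondecreasing, with $0\le h(x)\le x$. Define
$$
Q_h(x)=\int_0^x\frac{h(y)}y\,dy,\qquad
\kappa_h(s)=\frac1\pi\int_0^s\frac{h(y)\,dy}{\sqrt{y(s-y)}}=\frac2\pi\int_0^{\pi/2}h(s\cos^2t)\,dt .
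$$
The function $\kappa_h$ is locally Lipschitz and nondecreasing, and $\kappa_h(s)\le s/2$. Also define
$$
K(x,s)=\frac1s\sqrt{\frac x{x-s}},\qquad L_h(d)=\int_0^\rho(\kappa_h(s)-d)_+\,K(\rho,s)\,ds .
$$

Let $\omega_s$ be the arcsine probability measure on $[0,s]$, and let $G_s\ge0$ be the Green function of that interval. We use the formulas
$$
\cosh G_s(z)=\frac{|z|+|z-s|}s,\qquad G_s(z)=\int\log|z-t|\,d\omega_s(t)+\log\frac4s . \tag{3.1}
$$
In particular, $G_s=0$ on $[0,s]$, and $-\partial_sG_s(x)=K(x,s)$ for $x>s$.

Fix an integer $d\ge0$. Let $r$ be the largest point of $[0,\rho]$ with $\kappa_h(r)\le d$, and let $\ell=(d-\kappa_h(\rho))_+$. Set
$$
\sigma=\int_0^r\omega_s\,\kappa_h'(s)\,ds+\ell\,\omega_\rho,\qquad
U(z)=\int_0^rG_s(z)\kappa_h'(s)\,ds+\ell\,G_\rho(z). \tag{3.2}
$$
The measure $\sigma$ is positive, has no atoms, and has mass $d$. The function $U$ is continuous on $\mathbb C$, and $U(z)=\int\log|z-t|\,d\sigma(t)+c$ for a real constant $c$.

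**Lemma 3.1.** *For admissible $h$, the following hold.*

1. *For $x\ge0$,*
$$
Q_h(x)=\int_0^x\kappa_h(s)K(x,s)\,ds=\int_0^\infty G_s(x)\kappa_h'(s)\,ds .
$$
2. *$U=Q_h$ on $[0,r]$. On $[0,\rho]$ we have $Q_h-L_h(d)\le U\le Q_h$, with equality on the left at $\rho$.*
3. *If $\deg p\le2d$ and $|p|\le e^{2Q_h}$ on $[0,\rho]$, then $|p(\rho)|\le e^{2Q_h(\rho)-2L_h(d)}$.*

*Proof.* The first equality in part 1 follows from Fubini's theorem and
$$
\frac1\pi\int_y^x\frac{ds}{s\sqrt{(s-y)(x-s)}}=\frac1{\sqrt{xy}} .
$$
The second is an integration by parts, whose boundary terms vanish.

For $x\in[0,\rho]$, part 1 gives
$$
Q_h(x)-U(x)=\int_r^\rho G_s(x)\kappa_h'(s)\,ds.
$$
This vanishes for $x\le r$ and is nondecreasing in $x$. Integration by parts shows that its value at $\rho$ is $L_h(d)$. This proves part 2.

In part 3 we may assume $L_h(d)>0$, so that $r<\rho$ and $\ell=0$. The function $\log|p|-2U$ is subharmonic outside $[0,r]$, bounded above near infinity, and nonpositive on $[0,r]$. By the maximum principle it is nonpositive at $\rho$. (If $r=0$, then $d=0$ and this function is constant.) Now apply part 2. ∎

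We next discretize $\sigma$. Choose nodes $z_j\in[0,\rho]$ and a polynomial $P$ by
$$
\sigma([0,z_j])=j+\tfrac12\quad(0\le j<d),\qquad P(z)=e^c\prod_{j<d}(z-z_j). \tag{3.3}
$$
Put $y_0=1/(16\rho)$ and $M=1+16\rho^2$.

**Lemma 3.2.** *For $z\notin[0,\rho]$,*
$$
\big|\log|P(z)|-U(z)\big|\le\log\Big(1+\frac\rho{\operatorname{dist}(z,[0,\rho])}\Big). \tag{3.4}
$$
*If $\ell\le\rho$, then for $x\in[0,\rho]$,*
$$
M^{-1}e^{U(x)}\le|P(x+iy_0)|\le eMe^{U(x)},\qquad |P(x)|\le eMe^{U(x)}. \tag{3.5}
$$

*Proof.* On every interval, $\sigma$ and the counting measure of the nodes differ by at most $1$. Their total masses are equal. The sublevel sets of $t\mapsto\log|z-t|$ in $[0,\rho]$ are intervals. Integrating over the levels shows that the two integrals of this function differ by at most its oscillation on $[0,\rho]$. This proves (3.4).

For $u\ge1$ and $t\ge0$ we have $\operatorname{arcosh}(u+t)-\operatorname{arcosh}u\le\sqrt{2t}$. Thus (3.1) gives
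$$
0\le G_s(x+iy_0)-G_s(x)\le2\sqrt{y_0/s}.
$$
Integration by parts and $\kappa_h(s)\le s/2$ give $\int_0^rs^{-1/2}\kappa_h'(s)\,ds\le\sqrt\rho$. Hence
$$
0\le U(x+iy_0)-U(x)\le2\sqrt{y_0}\,\big(\sqrt\rho+\ell/\sqrt\rho\big)\le1 .
$$
Together with (3.4), this proves the first part of (3.5). The second follows from $|P(x)|\le|P(x+iy_0)|$. ∎

We apply these lemmas to three functions:
$$
h_m(x)=(x-m)_+,\qquad h_g(x)=\frac{xg'(x)}{g(x)},\qquad h_\Phi(x)=\frac{x\Phi'(x)}{\Phi(x)}.
$$
The function $\kappa_m$ of (1.1) is $\kappa_{h_m}$. Since $h_m$ has Lipschitz constant $1$, we have $0\le\kappa_m'\le\frac12$. Write $Q_m=Q_{h_m}$, and define the exponent
$$
L(m,d,\rho)=L_{h_m}(d)=\int_0^\rho(\kappa_m(s)-d)_+\sqrt{\frac\rho{\rho-s}}\;\frac{ds}s . \tag{3.6}
$$

**Lemma 3.3.** *The three functions are admissible. With $C_m=e\sqrt{m+1}$, the following hold.*

1. *The ratio $\Phi e^{-Q_m}$ is nondecreasing on $[0,\infty)$, with values in $[1,C_m]$.*
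2. *$L_{h_g}(d)\le L(m,d,\rho)+\log C_m$.*
3. *$L(m,d,\rho)\ge(\kappa_m(\rho)-d)_+^{3/2}\big/\sqrt\rho$.*

*Proof.* Admissibility of $h_m$ is clear. For $m\ge1$,
$$
g(x)=\int_0^1w_\theta(1-s)e^{sx}\,ds. \tag{3.7}
$$
So $\log g$ is convex and $0\le g'/g\le1$. This proves admissibility of $h_g$ and, for $\theta=0^m$, of $h_\Phi$. For $m=0$ the three functions coincide, and parts 1 and 2 are immediate. For those two parts let $m\ge1$.

The series for $\Phi$ gives $h_\Phi=x-m+m/\Phi$, so $h_\Phi\ge h_m$. Hence $\Phi e^{-Q_m}$ is nondecreasing, with value $1$ at zero. For $x\ge m$ we have $e^{Q_m(x)}=e^{x-m}(m/x)^m$ and $\Phi(x)\le m!\,e^x/x^m$. The ratio is therefore at most $m!\,e^m/m^m\le e\sqrt m$. This proves part 1.

Since $g'/g=\exp[\theta,x,x]/\exp[\theta,x]$, Lemma 2.1 gives $h_g\le h_\Phi$. Consequently
$$
(\kappa_{h_g}-d)_+\le(\kappa_m-d)_++(\kappa_{h_\Phi}-\kappa_m).
$$
Integrate against $K(\rho,s)$. By Lemma 3.1(1), the last term contributes $\log\Phi(\rho)-Q_m(\rho)\le\log C_m$. This proves part 2.

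Finally, let $\Lambda=\kappa_m(\rho)-d>0$, so that $2\Lambda\le\rho$. We have $\kappa_m(\rho-t)-d\ge\Lambda-t/2$ and $K(\rho,\rho-t)\ge(\rho t)^{-1/2}$. Thus
$$
L(m,d,\rho)\ge\int_0^{2\Lambda}\frac{\Lambda-t/2}{\sqrt{\rho t}}\,dt=\frac{4\sqrt2}3\,\frac{\Lambda^{3/2}}{\sqrt\rho},
$$
which proves part 3. ∎

## 4 Lower and upper bounds for error estimation

### 4.1 The smallest possible spread

We first construct two spectral measures with the same low moments.

**Lemma 4.1.** *Let $m,d\ge0$, and suppose that $L=L(m,d,\rho)>0$. There are finitely supported probability measures $\nu_+$ and $\nu_-$ on $[0,\rho]$ with equal moments of orders $0,\dots,2d$ such that*
$$
\int\Phi^2\,d\nu_+\ge e^{2L}\int\Phi^2\,d\nu_- .
$$
*Each has at least $d+1$ atoms.*

*Proof.* Give the real polynomials of degree at most $2d$ the norm $\max_{[0,\rho]}|p|/\Phi^2$. By Lemma 3.3(1), we have $\Phi\le\Phi(\rho)e^{-Q_m(\rho)}e^{Q_m}$ on $[0,\rho]$. Lemma 3.1(3) then shows that evaluation at $\rho$ has norm at most $e^{-2L}\Phi(\rho)^2$.

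The dual unit ball is the convex hull of the compact set of functionals $p\mapsto\pm p(x)/\Phi(x)^2$, $x\in[0,\rho]$. So there is a finitely supported signed measure $\zeta=\zeta^+-\zeta^-$ with
$$
p(\rho)=\int p\,d\zeta\quad(\deg p\le2d),\qquad \int\Phi^2\,d|\zeta|\le e^{-2L}\Phi(\rho)^2 .
$$
Take $\nu_+=\delta_\rho+\zeta^-$ and $\nu_-=\zeta^+$, and divide both by their common mass.

Suppose that one of them had at most $d$ atoms. Integrating the square of the polynomial that vanishes at these atoms would show that the other is supported there too. The equal moments would then force $\nu_+=\nu_-$, contradicting $L>0$. ∎

**Theorem 4.1.** *For all integers $m\ge1$ and $d\ge0$, and all $\rho\ge1$,*
$$
e^{L(m,d,\rho)}\le\Gamma(m,d,\rho)\le2200\,\sqrt{m+1}\,\rho^4\,e^{L(m,d,\rho)} .
$$
*The lower bound remains true if $B$ is real symmetric and the estimator is also given all eigenvalues of $B$.*

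*Proof.* Write $L=L(m,d,\rho)$. For the lower bound we may assume $L>0$.

*Two matrices.* Let $J_\pm$ be the Jacobi matrices whose spectral measures with respect to $e_1$ are the measures $\nu_\pm$ of Lemma 4.1. Their first $d$ columns are determined by the moments up to order $2d$, so these columns agree, apart from trailing zeros. For $0<\varepsilon<1$ put
$$
B_\pm=(1-\varepsilon)(\mathbf 0_m\oplus J_\pm)+\frac{\varepsilon\rho}4\Big(2I+\sum_{j=1}^m(e_je_{j+1}^T+e_{j+1}e_j^T)\Big), \tag{4.1}
$$
where $\mathbf 0_m$ is the zero matrix of order $m$. Each $B_\pm$ is a convex combination of two symmetric matrices with spectra in $[0,\rho]$, so its spectrum lies in $[0,\rho]$. Both are tridiagonal with positive subdiagonal, and their first $n=m+d$ columns agree.

With $v=e_1$, the Lanczos process gives $v_{m+1}=e_{m+1}$, and the same $T_m$ and $c_m$ for both matrices. As $\varepsilon\to0$, we have $T_m\to0$, and hence $g\to\Phi/m!$ uniformly on $[0,\rho]$. By (2.1), the two errors satisfy
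$$
\lim_{\varepsilon\to0}\frac{\|E_m^+\|^2}{\|E_m^-\|^2}=\frac{\int\Phi^2\,d\nu_+}{\int\Phi^2\,d\nu_-}\ge e^{2L}. \tag{4.2}
$$
Now put $\widehat B_+=B_+\oplus B_-$ and $\widehat B_-=B_-\oplus B_+$. These matrices have the same order $N_0$, the same eigenvalues and the same first $n$ columns. They produce the same Lanczos errors as $B_\pm$.

*Answering the queries.* Work in dimension $N_0+2n$, with a real unit vector $v=v_1$. We may assume that the estimator makes exactly $n$ queries. When it presents its $j$th vector $u_j$, choose a real unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to the real and imaginary parts of $u_1,\dots,u_j$. Give the answer
$$
\sum_{i\le j}(v_i^Tu_j)\sum_{k\le i+1}(\widehat B_\pm)_{ki}\,v_k ,
$$
which does not depend on the sign.

After the last query, extend $v_1,\dots,v_{n+1}$ to a real orthonormal system $V=[v_1,\dots,v_{N_0}]$, with the new vectors orthogonal to all queries. Since $v_i^Tu_j=0$ for $i>j$, every answer is correct for both matrices $V\widehat B_\pm V^T$. These two matrices have the same eigenvalues, all in $[0,\rho]$, and their Lanczos errors have the norms in (4.2).

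The estimator returns the same $\xi$ for both. If its spread is $\gamma$, then $\|E_m^+\|\le\gamma\xi\le\gamma\|E_m^-\|$. Letting $\varepsilon\to0$ gives $\gamma\ge e^L$.

*The upper bound.* Since $L(m,d,\rho)=0$ for $d\ge\rho/2$, we may assume $d\le\lceil\rho/2\rceil\le\rho$. After $m$ Lanczos steps, $g$ and $c_m$ are known. Form the polynomial $P$ of (3.3) with $h=h_g$, for which $e^{Q_h}=g/g(0)$. Lemmas 3.1(2) and 3.2 give
$$
M^{-1}e^{-L_{h_g}(d)}g(x)\le g(0)\,|P(x+iy_0)|\le eM\,g(x),\qquad 0\le x\le\rho .
$$
With $d$ more products we can compute
$$
\xi=\frac{c_m\,g(0)}{eM}\,\|P(B+iy_0I)v_{m+1}\| .
$$
By (2.1) and Lemma 3.3(2), its spread is at most $eM^2C_me^L$. Finally, $M\le17\rho^2$ and $289e^2<2200$. ∎

The function $L$ is homogeneous of degree one in $(m,d,\rho)$, and it is positive exactly when $d<\kappa_m(\rho)$. Theorem 4.1 therefore gives the exact exponential growth rate of $\Gamma$ along every ray below the curve.

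### 4.2 An upper bound for the truncated expansion

Above the curve, the polynomial loss in Theorem 4.1 can be removed, and we obtain the error vector as well as its norm.

Let $k=\kappa_m(\rho)+\ell$ be an integer, with $\ell>0$. We take the nodes (3.3) for $h=h_m$ and $d=k$. With $F(t)=\frac2\pi\arcsin\sqrt{\min(t,1)}$, they are the solutions of
$$
\int_0^\rho F(z_j/s)\,\kappa_m'(s)\,ds+\ell\,F(z_j/\rho)=j+\tfrac12,\qquad 0\le j<k. \tag{4.3}
$$
Here $\kappa_m'(s)=0$ for $s<m$, and
$$
\kappa_m'(s)=\frac1\pi\Big(\arccos\sqrt{m/s}+\frac{\sqrt{m(s-m)}}s\Big)\qquad(s>m).
$$
The nodes depend only on $m$, $k$ and $\rho$.

**Theorem 4.2.** *Let $m\ge0$, and let the integer $k$ satisfy $1\le\ell=k-\kappa_m(\rho)\le\rho$. With the nodes (4.3), for every Hermitian $B$ with spectrum in $[0,\rho]$ and every unit vector $v$,*
$$
\|E_m-S_k\|\le400\,\sqrt{m+1}\,\rho^4\exp\Big(-\frac78\,\frac{\ell^{3/2}}{\sqrt\rho}\Big)\,\|E_m\| .
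$$

*Proof.* Let $U$ and $P$ be given by (3.2) and (3.3); here $r=\rho$. Let $p$ interpolate $\Phi$ at the zeros of $P$. For $x\in[0,\rho]$, Hermite's formula gives
$$
\Phi(x)-p(x)=\frac{P(x)}{2\pi i}\int_{\mathcal C}\frac{\Phi(z)}{P(z)(z-x)}\,dz,
$$
where $\mathcal C$ is the ellipse $|z|+|z-\rho|=\rho+2\ell$. Its length is at most $2\pi(\rho/2+\ell)$, and its distance from $[0,\rho]$ is $\ell$. On $\mathcal C$, the function $G_\rho$ has the constant value $u=2\operatorname{arsinh}\sqrt{\ell/\rho}$.

Fix $z\in\mathcal C$, and put $t=(\operatorname{Re}z)_+\le\rho+\ell$. By (3.1), $G_s(z)\ge G_s(t)$ for every $s$. For $s\ge\rho$ we also have $G_s(t)\le G_\rho(t)\le u$. Using Lemma 3.1(1) and $\kappa_m'\le\frac12$, we obtain
$$
U(z)\ge Q_m(t)-\int_\rho^{\rho+\ell}G_s(t)\kappa_m'(s)\,ds+\ell u\ge Q_m(t)+\frac{\ell u}2 .
$$

By (3.7), or directly if $m=0$, we have $|\Phi(z)|\le\Phi(t)$. Lemma 3.3(1) and (3.4) now give
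$$
\Big|\frac{\Phi(z)}{P(z)}\Big|\le C_m\Big(1+\frac\rho\ell\Big)e^{-\ell u/2}.
$$
On the interval, (3.5) gives $|P(x)|\le eMe^{Q_m(x)}\le eM\Phi(x)$. Therefore
$$
\Big|1-\frac{p(x)}{\Phi(x)}\Big|\le eMC_m\Big(1+\frac\rho{2\ell}\Big)\Big(1+\frac\rho\ell\Big)e^{-\ell u/2}\le51e^2\sqrt{m+1}\,\rho^4e^{-\ell u/2}.
$$
By concavity, $\operatorname{arsinh}s\ge\frac78s$ for $0\le s\le1$. Since $51e^2<400$, Corollary 2.1 completes the proof. ∎

The two theorems locate the threshold.

**Corollary 4.1.** *Fix $c>0$. There are constants $C$ and $\rho_0$, depending only on $c$, with the following property. Let $\rho\ge\rho_0$, $1\le m\le\rho$ and $1+\rho^{-c}\le\gamma\le\rho^c$. Then the least $d$ for which an $(m,d)$-estimator of spread $\gamma$ exists satisfies*
$$
\kappa_m(\rho)-\rho^{1/3}(\log\gamma)^{2/3}\le d\le\kappa_m(\rho)+C\rho^{1/3}(\log\rho)^{2/3}.
$$
*The upper bound is achieved by a multiple of $\|S_k\|$ with the nodes (4.3).*

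*Proof.* The lower bound follows from Theorem 4.1 and Lemma 3.3(3). In Theorem 4.2, take $\ell$ to be a sufficiently large multiple of $\rho^{1/3}(\log\rho)^{2/3}$, rounded so that $k$ is an integer. For large $\rho$ we have $\ell\le\rho$ and $\|E_m-S_k\|\le\epsilon\|E_m\|$, where $\epsilon=\rho^{-c}/3$. Then $\|S_k\|/(1+\epsilon)$ has spread $(1+\epsilon)/(1-\epsilon)\le1+\rho^{-c}$. ∎

**Remark 4.1.** The lower bound covers the truncated expansion with any nodes, even nodes chosen from the Lanczos data. It also covers estimates based on quadrature rules or on differences of later iterates.

## 5 Consequences for some a posteriori error estimates

### 5.1 The one-term estimates

*Example 1.* In (4.1), replace $J_\pm$ by the $1\times1$ matrix $(\rho)$, and take $v=e_1$. As $\varepsilon\to0$, the Ritz values and $z_0=(T_m)_{11}$ tend to zero. By (2.1),
$$
\frac{\|E_m\|}{\xi_1}\to\frac{\Phi(\rho)}m,\qquad\frac{\|E_m\|}{\xi_2}\to\Phi(\rho).
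$$
For $m\le\rho$, Lemma 3.3 gives $\Phi(\rho)\ge e^{\rho-m}(m/\rho)^m$. This is exponentially large in $\rho$ when $m\le\alpha\rho$ with fixed $\alpha<1$.

The matrix $A=bI-B/\tau$ is real symmetric. It is positive semidefinite if $a=0$, and negative semidefinite if $b=0$. Thus the constants $\gamma_1$ and $\gamma_3$ of [11] cannot be replaced by slowly growing ones valid for all $v$, as conjectured in [11, Section 6].

This is consistent with [10]. Moving $z_0$ to $\rho$ makes the first term an upper bound, but Theorem 4.1 shows that it must then overestimate some errors exponentially.

### 5.2 The choice of the nodes

*Example 2.* For $a=0$, Saad's series has all its nodes at $\rho$ in our scaling. In (4.1), replace $J_\pm$ by the $1\times1$ zero matrix, and let $\varepsilon\to0$. By (2.2),
$$
\frac{\|E_m-S_k\|}{\|E_m\|}\to\frac{\rho^k}{(k-1)!}\int_0^1(1-s)^ms^{k-1}e^{\rho s}\,ds .
$$
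Fix $m$ and $\alpha>0$, and let $k=\lceil\alpha\rho\rceil$. The logarithm of this limit is
$$
\rho(1+\alpha-\alpha\log\alpha)+O(\log\rho).
$$
The limit is therefore exponentially large for every $\alpha<3.59$. With the nodes (4.3), $(\frac12+o(1))\rho$ terms suffice for every Hermitian problem.

### 5.3 Errors of order one

The matrices (4.1) are close to breakdown, and their errors are very small. The same pairs of measures also defeat the relative stopping test of [11] when the relative error is close to one. As in [11], let $f_m$ be the Lanczos approximation, and put $\xi_i^{rel}=\xi_i/\|f_m\|$. These relative quantities do not depend on $\|v\|$.

**Proposition 5.1.** *Let $n$ be an integer with $1\le n<\rho/2$, and put*
$$
\epsilon=\exp\Big(n\operatorname{arcosh}\sqrt{\rho/(2n)}-\tfrac12\sqrt{\rho(\rho-2n)}\Big).
$$
*There are a real diagonal matrix $B$ with spectrum in $[0,\rho]$ and two vectors $v_\pm$ such that, for every $1\le m\le n$:*

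1. *both vectors give the same $T_m$ and $\eta_{m+1}$, and $\xi_2^{rel}\le\xi_1^{rel}\le\rho\epsilon$;*
2. *the relative error of $f_m$ is at most $2\epsilon$ for $v_-$, and at least $1-\epsilon$ for $v_+$.*

*Proof.* Since $\kappa_0(s)=s/2$, evaluating (3.6) gives $\epsilon=e^{-L(0,n,\rho)/2}$. Take the measures of Lemma 4.1 for the parameters $(0,n)$. Scale both by the same factor, so that
$$
\int e^{2x}\,d\nu_-=\epsilon^2,\qquad\int e^{2x}\,d\nu_+\ge\epsilon^{-2}.
$$
Choose $B$ and $v_\pm$ with spectral measures $\mu_\pm=\delta_0+\nu_\pm$. The vectors have a common norm $\beta\ge1$. Their moments agree up to order $2n$, so their Lanczos coefficients agree for $m\le n$.

Put $y=\beta e^{T_m}e_1$, so that $f_m=V_my$. The number $\|y\|^2$ is the Gauss rule for $\int e^{2x}\,d\mu_-$. This rule underestimates the integral, because the even derivatives of $e^{2x}$ are positive [7]. Hence $\|y\|^2\le1+\epsilon^2$. Since $T_m$ is positive semidefinite, $y_1\ge\beta$. It follows that
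$$
\|y-\beta e_1\|^2\le\|y\|^2-\beta^2\le\epsilon^2 .
$$
In the same way, $\|e^Bv_--v_-\|\le\epsilon$. As $\|e^Bv_-\|\ge1$, the relative error for $v_-$ is at most $2\epsilon$. For $v_+$ it is at least
$$
1-\frac{\|y\|}{\|e^Bv_+\|}\ge1-\sqrt{\frac{1+\epsilon^2}{1+\epsilon^{-2}}}=1-\epsilon.
$$

For $m\ge2$, we have $\xi_1^{rel}=\eta_{m+1}|y_m|/\|y\|\le\rho\epsilon$. For $m=1$, we have $\xi_1^{rel}=\eta_2\le(\int x^2\,d\nu_-)^{1/2}\le\epsilon$.

Finally, differentiating $\exp[\theta_1+s,\dots,\theta_m+s]=e^s\exp[\theta]$ at $s=0$ gives $\sum_jg(\theta_j)=\exp[\theta]$. The function $g$ is positive and increasing, and $z_0\le\max_j\theta_j$. Thus $g(z_0)\le\exp[\theta]$, which means $\xi_2\le\xi_1$. ∎

*Example 3.* For $\rho=200$ and $n=40$, the formula gives $\epsilon<2\cdot10^{-16}$. With $v=v_+$, both relative estimates are below $4\cdot10^{-14}$ at each of the first forty steps. They pass the tolerance $10^{-12}$ used in [11], while the true relative error exceeds $1-2\cdot10^{-16}$.

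The range $n<\rho/2$ is asymptotically best possible. By Theorem 4.2 with $m=0$, a polynomial of degree $\rho/2+O(\rho^{1/3}\log^{2/3}\rho)$ gives $e^Bv$ to any fixed relative accuracy for every $v$.

## 6 Conclusion

For Hermitian matrices and $m\le\rho$, a deterministic two-sided estimate of the $m$th Lanczos error costs $\kappa_m(\rho)$ further matrix-vector products in the worst case, up to $O(\rho^{1/3}\log^{2/3}\rho)$. Below this curve, the best possible spread is $e^{L(m,d,\rho)}$ up to a polynomial factor. Above it, the expansion of Jia and Lv with the nodes (4.3) converges rapidly relative to the error itself.

These worst-case results do not contradict the good behavior of the first term on the test problems of [11]. We have not treated randomized estimators, rounding errors or non-Hermitian matrices. We also leave open whether, for a fixed spread, the factor $\log^{2/3}\rho$ in Corollary 4.1 can be removed.
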